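# WHEN THE DRIVER CHANGES: SHARP DIMENSION LAWS FOR MINIBATCH TRAINING RESPONSE

Claude

*Autonomous unpublished manuscript*

## Abstract

Minibatch training can concentrate its update energy in polynomially many directions and still need quasi-polynomially many to reproduce its own displacement. We determine how large a response space must be when it is chosen before the batches are drawn. The setting is the linearized-gradient model with $B$ batches, positive semidefinite Hessians and $T$ steps, in any dimension and with any conditioning. Under independent sampling at normalized step size $\eta$, relative error $\varepsilon$ costs about $B^{\kappa}$ directions in the worst case, where $\kappa=\log(B/\varepsilon^2)/\log(1/\eta)$. This exponent is asymptotically sharp, including its leading constant. At constant step size and accuracy the cost is $B^{\Theta(\log B)}$, whereas $B^{O(1)}$ directions retain any fixed share of the update energy. Serving every reshuffling of the epochs costs $\exp\widetilde\Theta(\min\{B,\sqrt T\})$ directions. No family of schedules costs more than $\exp\widetilde O(\sqrt T)$, because every product of $T$ positive contractions is close to a noncommutative polynomial of degree $\widetilde O(\sqrt T)$ in their resolvents. The upper bounds hold for projected training. The lower bounds hold even when the coefficients are fitted to the true future.

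## 1 Introduction

Subspace training and trajectory extrapolation both select a few directions now and rely on them later (Li et al., 2023; Wei et al., 2026). Anonymous (2027) characterizes the adequate directions for one fixed loss, a fixed window and a vanishing step size. Two directions suffice there, and the history contains them, although an energy threshold drops the second.

Training, however, changes its batch at every step. In the same paper's experiments, the second direction lowers the restriction error from 0.026 to 0.001 on a repeated batch. On shuffled batches it only lowers it from 0.715 to 0.709. That paper proves no response theorem for changing batches or for growing horizons. Our question is: *how many directions must be kept when the future batches are unknown, and can history supply them?*

We answer it for the schedule-conditioned local model of that paper, with positive semidefinite Hessians. The model is exact for least squares.

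| Driver and target | Worst-case dimension |
|---|---|
| One loss, response | $O(\log^2T)$ |
| Independent batches, update energy | $(B\log T)^{O(1)}$ |
| Independent batches, response | $B^{\Theta(\log B)}$ for $B^2\le T\le 2^B$; polylogarithmic in $T$ for fixed $B$ |
| Every reshuffling, response | $\exp\widetilde\Theta(\min\{B,\sqrt T\})$ |
| Every schedule, response | $\exp\widetilde\Theta(\sqrt T)$ for $B\ge T^{2/3}$; $\exp(T^{\Theta(1)})$ once $B\ge C\log T$ |

Table 1: **The driver determines the dimension.** Step size and accuracy are constant, and $B\le T$. Tildes hide powers of $\log T$. The first row is classical.

There are three contributions:

- **A sharp law for random sampling.** Upper and lower bounds agree in the leading constant of the exponent.
- **A superpolynomial gap between energy and response.** Under a fixed loss the gap is one direction against two. Under sampling it becomes $B^{O(1)}$ against $B^{\Theta(\log B)}$, and histories of polynomial length are insufficient.
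- **A square-root law for data order.** The $B^T$ schedules reach only $\exp\widetilde O(\sqrt T)$ significant directions, and this is attained. Requiring complete epochs replaces $\sqrt T$ by $\min\{B,\sqrt T\}$.

## 2 Schedule-Conditioned Response and Its Dimension

Let $L_1,\dots,L_B$ be batch losses on $\mathbb R^d$ whose Hessians at the anchor $a$ lie between $0$ and $I$. We absorb the step size $\eta\le1$ by writing

$$g_i=\eta\nabla L_i(a),\qquad H_i=\eta\nabla^2L_i(a),\qquad 0\preceq H_i\preceq\eta I .$$

An *instance* is any such family, in any finite dimension. Throughout, $B,T\ge2$ and $0<\varepsilon\le1/8$. We put $\ell=\log(1/\varepsilon)$ and $\Lambda=\log(BT/\varepsilon)$. The letters $c,C$ denote positive absolute constants.

**Full and projected response.** A schedule is a word $w\in[B]^T$. Following Anonymous (2027, Equations 65–66), we compare

$$z_t=z_{t-1}-(g_{w_t}+H_{w_t}z_{t-1}),\qquad z_0=0, \tag{1}$$

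$$y_t=y_{t-1}-\Pi(g_{w_t}+H_{w_t}y_{t-1}),\qquad y_0=0, \tag{2}$$

where $\Pi$ projects orthogonally onto a subspace $V$. The subspace may depend on the whole instance, but not on $w$. For quadratic losses, $z_t$ is the true displacement.

**Accuracy targets.** For independent uniform batches, write $\|x\|_T^2=\sum_{t=1}^T\mathbb E\|x_t\|^2$. Let $r_{\rm iid}$ be the least $r$ such that every instance has a space of dimension at most $r$ with

$$\|z-y\|_T\le\varepsilon\|z\|_T. \tag{3}$$

For a family of schedules we take $\eta=1$ and require

$$\max_{t\le T}\|z_t-y_t\|\le\varepsilon\max_{t\le T}\|z_t\|\quad\text{for every schedule in the family.} \tag{4}$$

This defines $r_{\rm all}$ for the family $[B]^T$. When $B$ divides $T$, it also defines $r_{\rm ep}$ for the family of concatenations of $T/B$ permutations of $[B]$.

All our lower bounds control $\operatorname{dist}(z_t,V)$. They therefore apply to every predictor with values in $V$.

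## 3 How Many Directions Does Random Sampling Need?

In this section the batches are independent and uniform, and $\eta\le1/2$.

**Theorem 1 (Sharp response dimension under sampling).** *With $K=\lceil\log(96B/\varepsilon^2)/\log(1/\eta)\rceil$,*

$$r_{\rm iid}\le(CB\Lambda^4)^{K+1}. \tag{5}$$

*Conversely, let $B\ge12$ be a multiple of four, let $T\ge2B\ell/\eta$, and suppose that $n=\lfloor\log(B/(2048\varepsilon^2))/\log(8/\eta)\rfloor\ge1$. Then*

$$r_{\rm iid}>\tfrac12(B/4-1)^n. \tag{6}$$

*More strongly, there is one least-squares instance with the following property. For every $P\ge0$, every space $V$ of dimension at most $\frac12(B/4-1)^n$ that is chosen from the first $P$ steps satisfies*

$$\sum_{t=1}^T\mathbb E\operatorname{dist}(z_{P+t}-z_P,V)^2>\varepsilon^2\sum_{t=1}^T\mathbb E\|z_{P+t}-z_P\|^2. \tag{7}$$

Put $\kappa=\log(B/\varepsilon^2)/\log(1/\eta)$. If $\eta\to0$, $\kappa\to\infty$ and $\log\Lambda=o(\log B)$ under these hypotheses, the bounds meet:

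$$\log r_{\rm iid}=(1+o(1))\,\frac{\log B\cdot\log(B/\varepsilon^2)}{\log(1/\eta)}. \tag{8}$$

For fixed $\eta,\varepsilon$ and $B^2\le T\le2^B$, they give $r_{\rm iid}=B^{\Theta(\log B)}$. The exponent $K$ does not depend on $T$. A fixed set of batches therefore needs only polylogarithmically many directions, however long training lasts.

Each order of the sampling noise multiplies the number of directions by about $B$ and the dissipated energy by at most $\eta$. A direction touched by only one batch, however, holds its displacement $B$ times longer than a direction touched by all of them. This is the source of the factor $B$ inside the logarithm. The upper bound shows that the factor can be gained only once (Appendices A.2–A.3). A signed averaging process on a tree gains it at the leaves (Appendix A.4).

**Update energy does not see this factor.** Let $U$ have rows $u_t^\top$, where $u_t=z_t-z_{t-1}$ and $t\le P$.

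**Theorem 2 (Historical energy under sampling).** *Let $P\ge2$, $0<\mu<1$ and $K'=\lceil\log(9/\mu)/\log(1/\eta)\rceil$. For every instance, some $r\le(CB\log^4(BP/\mu))^{K'+1}$ satisfies*

$$\mathbb E\sum_{j>r}\sigma_j(U)^2\le\mu\,\mathbb E\|U\|_F^2. \tag{9}$$

Combining (7) and (9) gives the separation.

**Corollary 3 (Energy underestimates the dimension superpolynomially).** *Fix $\eta,\varepsilon,\mu$. Let $B$ be a large multiple of four, $T\ge B^2$ and $2\le P\le2^B$. On every instance, $B^{O(1)}$ principal directions of the history retain a share $1-\mu$ of its expected energy. On some instance, every history-selected space of dimension at most $B^{c_\eta\log B}$ fails as in (7), where $c_\eta>0$ depends only on $\eta$. For $P\le B^{c_\eta\log B}$, this includes the span of the entire history.*

A sufficiently long history does contain an adequate space.

**Corollary 4 (Long history suffices).** *Run (1) for $P=nT$ steps. Set $\mu=\varepsilon^2/(100T^4)$, take $r$ from Theorem 2, and suppose that $r\log(1+n/\mu)\le n/100$. Choose one of the $n$ consecutive windows uniformly, anchor at its start, and let $V$ be the span of all earlier updates. With probability at least $0.97$, the projected response has error at most $\varepsilon\bar u$ throughout the window, where $\bar u^2=\mathbb E\|U\|_F^2/P$.*

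For fixed $\eta,\varepsilon$ and $T=B^{O(1)}$, the hypothesis holds with $P=B^{O(\log B)}$. This is the scale of the obstruction in Corollary 3, although one statement is in probability and the other in mean square.

## 4 How Many Directions Serve Every Order?

A chosen order can accumulate effects that random signs would cancel. The next theorem limits this accumulation without any commutativity assumption.

**Theorem 5 (Square-root degree of gradient-step products).** *Let $0\preceq H_i\preceq I$, let $K\ge1$ be an integer, and put*

$$\tau=\frac{2}{e^{2K/T}-1},\qquad R_i=(I+\tau H_i)^{-1}.$$

*For every word $w$ of length $t\le T$, there is a real noncommutative polynomial $p_w$ of degree less than $K$, independent of the matrices, such that*

$$\big\|(I-H_{w_t})\cdots(I-H_{w_1})-p_w(R_1,\dots,R_B)\big\|\le(1+T/K)\,e^{-K^2/(2T)}. \tag{10}$$

Thus $T$ gradient steps in any order are approximated by a linear combination of sequences of $\widetilde O(\sqrt T)$ proximal steps. The proof writes each factor as a slightly enlarged automorphism of the unit disc and applies Cauchy's estimate to the whole product (Appendix A.6).

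**Theorem 6 (Arbitrary schedules).**

*(a) For $K=\lceil\sqrt{2T\log(4T^3/\varepsilon)}\rceil$, the space*

$$V=\operatorname{span}\{R_{i_1}\cdots R_{i_k}g_j:\ 0\le k<K\}$$

*satisfies (4) for every schedule. Hence $r_{\rm all}\le2B^K$.*

*(b) If $T\ge C$, $B\ge T^{2/3}$ and $\ell\le T$, then $\log r_{\rm all}\ge c\sqrt{T\ell}\,\log B$. If also $\varepsilon\le1/T$, then*

$$\log r_{\rm all}=\Theta\big(\sqrt{T\log(1/\varepsilon)}\,\log B\big). \tag{11}$$

*(c) If $T\ge C$ and $B\ge C\log T$, then $\log r_{\rm all}\ge T^c$.*

**Complete epochs change the law.** When every batch appears once per epoch, the exponent saturates, up to logarithms, after about $B$ epochs.

**Theorem 7 (Every reshuffling).** *If $B\ge8$ divides $T$ and $\ell\le T$, then*

$$c\min\{B\ell,\sqrt{T\ell}\}-C\ \le\ \log r_{\rm ep}\ \le\ C\min\{B\Lambda,\sqrt{T\Lambda}\}\log T. \tag{12}$$

The order within an epoch enters its transition operator only through a skew-symmetric $B\times B$ matrix. Deforming that matrix preserves contractivity exactly, so the resulting bound survives any number of epochs (Appendix A.7). The lower bounds come from slowly rotating projections that record the order in orthogonal coordinates (Appendices A.8–A.9).

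**Proposition 8 (Negative curvature).** *Allow $-\nu I\preceq H_i\preceq I$ with $0<\nu\le1$. Then*

$$\log r_{\rm all}\le C\big(\sqrt{T\log(T/\varepsilon)}+T\sqrt\nu\big)\log B.$$

*If $B\ge12/\sqrt\nu$, then also $\log r_{\rm all}\ge cT\sqrt\nu-C$.*

Negative curvature $\nu$ amplifies perturbations at rate at most $\nu$ per step, yet the dimension can grow at the larger rate $\sqrt\nu$.

## 5 What Can Minibatch Compression Promise?

**State the schedule family.** A claim that training is low-dimensional depends on which futures the space must serve. Take $B$ to be a large constant times $\log T$, with constant accuracy. Typical independent samples then need $\exp O((\log\log T)^2)$ directions. All reshufflings need $\exp(\log^{\Theta(1)}T)$, and all schedules need $\exp(T^{\Theta(1)})$.

**A better selection rule cannot close the gap.** Under a fixed loss, a curvature-informed direction repairs the energy rule. The bound (7) already grants the rule every gradient, every Hessian and the entire history. A predictor with values in a subspace can escape it only by enlarging that subspace or by letting it depend on the future batches.

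**Scope.** The lower bounds concern true trajectories of quadratic losses, but they are worst-case and use large ambient dimension. For nonquadratic losses, the upper bounds control the restriction error and leave the linearization error untouched. The target is the parameter path, so none of these results prevents a small subspace from attaining a good loss.

## 6 Related Work

**Training subspaces and data order.** Gur-Ari et al. (2018) and Li et al. (2023) report low-dimensional structure in training. Song et al. (2025) show that alignment with a subspace does not ensure that training succeeds inside it. We take the matched recurrence, and the distinction between energy and response, from Anonymous (2027). Order effects have been studied through mean dynamics (Lok et al., 2024), second-order expansions (Nguyen et al., 2026; Sweeney, 2026) and attacks (Shumailov et al., 2021). We know of no earlier matching bounds on the dimension needed to reproduce them.

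**Low-rank Gramians.** Expanding a stochastic recursion by noise order is due to Aguech et al. (2000), and Bach & Moulines (2013) apply it to least-squares SGD. The closest precursor of (5) is the low-rank theory of generalized Lyapunov and Sylvester equations (Benner & Breiten, 2013; Jarlebring et al., 2018). The latter paper combines a truncated Neumann series with separable approximations, and our space has the same structure. Theorem 1 adds a depth independent of conditioning and horizon, a guarantee for projected training, and a matching lower bound. Corollary 4 uses the standard log-determinant potential (Abbasi-Yadkori et al., 2011).

**Square-root approximation and projections.** The monomial $x^T$ has approximate degree of order $\sqrt T$ (Newman & Rivlin, 1976; Sachdeva & Vishnoi, 2014). Theorem 5 is a noncommutative rational counterpart. A related square law appears in bomb query complexity (Lin & Lin, 2016). Our Cayley transforms follow the idea behind Hermitian/skew-Hermitian splitting (Bai et al., 2003), and the triangular formula for a sweep is classical (Björck & Elfving, 1979). Dragging a vector by nearby projections is also classical; see Kopecká & Paszkiewicz (2017) and, for continual learning, Evron et al. (2022). Kopecká and Paszkiewicz also simulate many projections by few, which is the idea behind Theorem 6(c).

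## 7 Conclusion

Changing batches replaces the small Krylov space of a fixed loss by a branching one. Its depth is about $\log(B/\varepsilon^2)/\log(1/\eta)$ for random sampling, $\min\{B,\sqrt T\}$ for all reshufflings, and at most about $\sqrt T$ in general. Update energy understates the first of these depths by enough to separate polynomial from quasi-polynomial dimension. We have not determined the logarithmic factors in (12), the exponent in Theorem 6(c), or the sharp dimension for typical reshufflings.

## A Proofs of the Dimension Laws

Appendix A.1 collects three reductions. Appendices A.2–A.5 treat random sampling, and A.6–A.10 treat families of schedules. We write $A_i=I-H_i$.

### A.1 Three reductions

**Lemma 9.** *For every schedule, $\|z_t-y_t\|\le\sum_{s\le t}\operatorname{dist}(z_s,V)$.*

*Proof.* The vector $e_t=\Pi z_t-y_t$ obeys

$$e_t=(I-\Pi H_{w_t}\Pi)e_{t-1}-\Pi H_{w_t}(I-\Pi)z_{t-1}.$$

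Both $I-\Pi H_{w_t}\Pi$ and $\Pi H_{w_t}$ are contractions, so $\|e_t\|\le\sum_{s<t}\operatorname{dist}(z_s,V)$. Add $\operatorname{dist}(z_t,V)$. ∎

**Lemma 10.** *Let $\mathcal L$ be a linear space of matrices. Suppose that every product of consecutive factors $A_{w_t}\cdots A_{w_{s+1}}$ from a schedule in the family, including the empty product, is within $\varepsilon/(2T^2)$ of $\mathcal L$ in operator norm. Then $V=\operatorname{span}\{Fg_i:F\in\mathcal L,\ i\in[B]\}$ satisfies (4), and $\dim V\le B\dim\mathcal L$.*

*Proof.* Let $\rho=\max_t\|z_t\|$. We have $z_t=-\sum_{s\le t}A_{w_t}\cdots A_{w_{s+1}}g_{w_s}$ and $\|g_{w_s}\|=\|A_{w_s}z_{s-1}-z_s\|\le2\rho$. Hence $\operatorname{dist}(z_t,V)\le\varepsilon\rho/T$, and Lemma 9 applies. ∎

**Lemma 11.** *Let $\frac12I\preceq A\preceq I$ and $0<\delta\le\frac12$. All powers $A^s$ with $0\le s\le T$ are within $\delta$ of one linear space of matrices of dimension at most $C\log^2(T/\delta)$.*

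*Proof.* Write $A=e^{-X}$ with $0\preceq X\preceq I$. On $[0,\delta/T]$, the function $e^{-sx}$ is within $\delta$ of $1$. Partition the rest of $[0,1]$ into $O(\log(T/\delta))$ intervals, each contained in some $[x_0/2,3x_0/2]$. Since $|e^{-sx}|\le1$ on the disc $|x-x_0|\le x_0$, its Taylor polynomial of degree $p$ at $x_0$ has error at most $2^{-p}$ on that interval. Use the piecewise polynomials in $X$ of degree at most $\lceil\log_2(1/\delta)\rceil$. ∎

For $\eta\le1/2$, Lemmas 10 and 11 give the first row of Table 1.

### A.2 Expansion in the sampling noise

Let $\bar H,\bar g$ be the batch averages. Put $\bar A=I-\bar H$, $D_i=H_i-\bar H$ and $d_i=g_i-\bar g$. Starting all sequences at zero, define

$$\begin{aligned}
z^{(0)}_t&=\bar Az^{(0)}_{t-1}-\bar g,\\
z^{(1)}_t&=\bar Az^{(1)}_{t-1}-d_{w_t}-D_{w_t}z^{(0)}_{t-1},\\
z^{(k)}_t&=\bar Az^{(k)}_{t-1}-D_{w_t}z^{(k-1)}_{t-1}\qquad(k\ge2).
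\end{aligned}$$

Then $z_t=\sum_kz_t^{(k)}$, and the sum is finite. Each term in the expansion of $z_t^{(k)}$ depends on $k$ of the draws and has mean zero in each of them. Different orders are therefore orthogonal in mean square, as are their increments. Write $\hat z=\sum_{k\le K}z^{(k)}$ and $\gamma=\max_i\|g_i\|$. Note that $\gamma^2\le B\,\mathbb E\|z_1\|^2$.

**Lemma 12.** *For $K\ge1$ and $0<\delta\le\frac12$, there is a space $V$ of dimension at most $(CBK^2\log^2(T/\delta))^{K+1}$ such that $\operatorname{dist}(\hat z_t,V)\le\delta\gamma$ for every schedule and every $t\le T$.*

*Proof.* The vector $\hat z_t$ is a sum of at most $4T^{K+1}$ terms

$$\pm\bar A^{s_k}D_{i_k}\cdots\bar A^{s_1}D_{i_1}\bar A^{s_0}b,\qquad k\le K,\quad b\in\{\bar g,d_1,\dots,d_B\}.$$

Here $\|D_i\|\le1$ and $\|b\|\le2\gamma$. Apply Lemma 11 with accuracy $\delta_0=\delta/(8(2T)^{K+1})$. It gives a matrix space of dimension $J\le CK^2\log^2(T/\delta)$. Replacing each power by its approximation changes a term by at most $2^{K+2}\delta_0\gamma$, and hence changes $\hat z_t$ by at most $\delta\gamma$. The resulting vectors span at most $(B+1)J\sum_{k\le K}(BJ)^k$ dimensions. ∎

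Define the dissipated energy $\mathcal E(x)=\sum_{t=0}^T\mathbb E\langle x_t,\bar Hx_t\rangle$. Its square root is a seminorm. Put $\theta=\eta/(2-\eta)\le\min\{\eta,1/3\}$.

**Lemma 13.** *Let $\Pi$ be any orthogonal projector and $G=\Pi\bar H\Pi$. Suppose that $e_0=0$ and $e_t=(I-G)e_{t-1}-\xi_t$, where the $\xi_t$ are martingale differences in the range of $\Pi$. Then $\mathcal E(e)\le\|\xi\|_T^2/(2-\eta)$. If $\xi_t=\Pi D_{w_t}x_{t-1}$, with $x_{t-1}$ determined by the earlier draws, then*

$$\mathcal E(e)\le\theta\,\mathcal E(x),\qquad\|e\|_T^2\le B\,\mathcal E(x). \tag{13}$$

*Proof.* We have $e_t=-\sum_{s\le t}(I-G)^{t-s}\xi_s$, and cross terms vanish in expectation. The first claim follows from $\sum_{j\ge0}G(I-G)^{2j}\preceq(2-\eta)^{-1}I$. For fixed $x$,

$$\mathbb E_i\|D_ix\|^2\le\mathbb E_i\|H_ix\|^2\le\eta\langle x,\bar Hx\rangle,$$

which gives the first part of (13).

Since $\Pi H_i\Pi\preceq BG$, the vector $\Pi H_ix$ lies in the range of $G$ and satisfies

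$$\langle\Pi H_ix,G^+\Pi H_ix\rangle\le B\langle x,H_ix\rangle,$$

where $G^+$ is the pseudoinverse. Centering over $i$ can only lower the mean of the left side. On the range of $G$ we have $\sum_j(I-G)^{2j}\preceq G^+$. Summing over $s$ gives the second part. ∎

### A.3 Upper bounds for response and energy

**Proof of (5).** Take $V$ from Lemma 12 with $\delta=\varepsilon/(4T^{3/2}\sqrt B)$. Its dimension is as claimed, because $K\le C\Lambda$. Let $v=z^{(K)}$. By Lemma 13 with $\Pi=I$, and by orthogonality,

$$\mathcal E(v)\le\theta^{K-1}\mathcal E(z^{(1)})\le\eta^K\|z\|_T^2.$$

The truncated expansion satisfies

$$\hat z_t=A_{w_t}\hat z_{t-1}-g_{w_t}+D_{w_t}v_{t-1}. \tag{14}$$

For any projector $\Pi$, define $e^\Pi_0=0$ and

$$e^\Pi_t=(I-\Pi H_{w_t}\Pi)e^\Pi_{t-1}-\Pi D_{w_t}v_{t-1}.$$

This is the recursion of Lemma 13 with $x=e^\Pi+v$. Therefore $\sqrt{\mathcal E(x)}\le\sqrt{\theta\,\mathcal E(x)}+\sqrt{\mathcal E(v)}$, so $\mathcal E(x)\le6\,\mathcal E(v)$. It follows that

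$$\|e^\Pi\|_T^2\le6B\eta^K\|z\|_T^2\le(\varepsilon/4)^2\|z\|_T^2.$$

By (14), $z-\hat z=e^I$. Now let $\Pi$ project onto $V$. The sequence $y-\Pi\hat z$ obeys the recursion for $e^\Pi$ with the extra forcing $\Pi H_{w_t}(I-\Pi)\hat z_{t-1}$, whose norm is at most $\delta\gamma$. It thus differs from $e^\Pi$ by at most $T\delta\gamma$ at each time. Altogether,

$$\|z-y\|_T\le\tfrac\varepsilon2\|z\|_T+(T+1)\sqrt T\,\delta\gamma\le\varepsilon\|z\|_T.\qquad∎$$

**Proof of Theorem 2.** Use horizon $P$. Let $u^{(k)}$ be the increments of $z^{(k)}$, and let $\mathcal E_k=\mathcal E(z^{(k)})$. For $k\ge1$, the increment $u_t^{(k)}$ is the orthogonal sum of $-\bar Hz^{(k)}_{t-1}$ and a martingale difference. Lemma 13 therefore gives $\mathcal E_1\le\|u^{(1)}\|_P^2\le\|u\|_P^2$. For $k\ge2$,

$$\|u^{(k)}\|_P^2\le\eta\,\mathcal E_k+\eta\,\mathcal E_{k-1}\le2\eta^{k-1}\|u\|_P^2.$$

The orders above $K'$ thus have total norm at most $2\eta^{K'/2}\|u\|_P\le\frac23\sqrt\mu\,\|u\|_P$. Apply Lemma 12 with $K'$ and $\delta=\sqrt\mu/(6\sqrt{PB})$. The remaining orders are within $2\sqrt P\,\delta\gamma\le\frac13\sqrt\mu\,\|u\|_P$ of $V$. Hence $\mathbb E\|U(I-\Pi)\|_F^2\le\mu\,\mathbb E\|U\|_F^2$, and the Eckart–Young theorem gives (9). ∎

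### A.4 The signed tree

**Instance.** Write $B=4m$. Take a rooted tree of depth $n$ in which every non-leaf vertex has degree $m$. It has $N=m(m-1)^{n-1}\ge(m-1)^n$ leaves. Color its edges with $m$ colors so that edges sharing a vertex have different colors. Use one coordinate $e_v$ per vertex. Let $o$ be the root and $v_j$ its neighbor along color $j$. With $h=\eta/2$, the batch $(j,\sigma,\sigma')\in[m]\times\{\pm1\}^2$ has

$$H=h\sum_{uv\text{ of color }j}(e_u+\sigma e_v)(e_u+\sigma e_v)^\top,\qquad g=\frac{\sigma'}{\sqrt2}(e_o+\sigma e_{v_j}).$$

Each color class is a matching, so $0\preceq H\preceq\eta I$. Also $g$ lies in the range of $H$, so the batch is a least-squares loss.

**Variances.** If $uv$ has the sampled color, then $(I-H)e_u=(1-h)e_u-\sigma he_v$. Averaging over the signs shows that $\mathbb Ez_tz_t^\top$ is diagonal. Its diagonal obeys $p_t=Mp_{t-1}+f$, where:

- $f$ has mass $1/2$ at the root and $1/(2m)$ at each of its children.
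- $M$ sends a fraction $h^2/m$ of the mass at a vertex to each neighbor.
- A non-leaf keeps a fraction $(1-h)^2\ge1-\eta$.
- A leaf keeps a fraction $1-(2h-h^2)/m\ge1-\eta/m$.

By symmetry, all leaves have equal variance. In each step, a fraction $2h(1-h)\ge\eta/2$ of the mass at a non-leaf is destroyed. At a leaf the fraction is at least $\eta/(2m)$. Hence $p_t$ increases to a limit $p_\infty$, and $p_\infty-p_t=M^tp_\infty$.

Let $q_k$ be the mass of $p_\infty$ at depth $k$, and put $Q=\sum_{k<n}q_k$ and $S=Q+q_n$. Mass balance gives $Q\le2/\eta$. Since $h^2(m-1)/m\ge\eta^2/8$, stationarity gives

$$q_0\ge\frac1{2\eta},\qquad q_k\ge\frac\eta8\,q_{k-1}\quad(0<k<n),\qquad q_n\ge\frac{m\eta}8\,q_{n-1}.$$

Thus $q_n/Q\ge\frac m4(\eta/8)^n\ge128\varepsilon^2$. As $128\varepsilon^2\le2$, we obtain $q_n\ge42\varepsilon^2S$.

For $t\ge T/2$, the mass of $p_\infty-p_t$ is at most $e^{-\eta t/(2m)}S\le\varepsilon^2S$. The leaves then carry variance at least $41\varepsilon^2S$, spread equally over $N$ coordinates. Every fixed $V$ of dimension at most $N/2$ misses at least half of it. Therefore

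$$\sum_{t\le T}\mathbb E\operatorname{dist}(z_t,V)^2\ge10\,\varepsilon^2ST. \tag{15}$$

**Arbitrary prefixes.** Write $z_{P+t}-z_P=(W_t-I)z_P+\tilde z_t$. Here $W_t$ is the product of the future factors, and $\tilde z$ is the response to the future batches started from zero. Condition on the prefix and on the future values of $(j,\sigma)$. Then $V$ and $(W_t-I)z_P$ are fixed, while $\tilde z_t$ has mean zero. Hence the left side of (7) is at least $\sum_t\mathbb E\operatorname{dist}(\tilde z_t,V)^2$.

Since $\tilde z$ is independent of $V$, (15) bounds this sum below by $10\varepsilon^2ST$. The right side of (7) is at most $4\varepsilon^2ST$, because $\mathbb E\|z_t\|^2\le S$ for all $t$. This proves (7), and the case $P=0$ gives (6). ∎

### A.5 Long histories

We may assume $\bar u>0$. Let $U_j$ be the update matrix of window $j$. Put $C_j=\sum_{i\le j}U_i^\top U_i$ and $\lambda=100\mu T\bar u^2$. With $X_j=U_j(\lambda I+C_{j-1})^{-1}U_j^\top$, the determinant identity gives

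$$\sum_{j=1}^n\log\det(I+X_j)=\log\det(I+C_n/\lambda)\le r\log\Big(1+\frac{\|U\|_F^2}\lambda\Big)+\frac1\lambda\sum_{i>r}\sigma_i(U)^2.$$

By Jensen's inequality and (9), the expectation is at most $r\log(1+n/\mu)+n/100\le n/50$. A window with $\operatorname{tr}X_j>1$ contributes at least $\log2$. A uniformly chosen window therefore has $\operatorname{tr}X_j\le1$ with probability at least $0.97$.

In such a window, $\sum_t\operatorname{dist}(u_t,V)^2\le\lambda\operatorname{tr}X_j\le\lambda$, because $V$ is the range of $C_{j-1}$. Every displacement from the anchor is then within $\sqrt{T\lambda}$ of $V$. Lemma 9 bounds the error by $T\sqrt{T\lambda}=\varepsilon\bar u$. This proves Corollary 4. ∎

### A.6 Products of gradient steps

**Proof of Theorem 5.** Put $s=K/T$ and $q=e^{-s}$. Define

$$Z_i=\big((1-q^2)I-2H_i\big)\big((1-q^2)I+2q^2H_i\big)^{-1}.$$

This symmetric matrix is an affine function of $R_i$, and its spectrum lies in $[-1,1]$. For complex $\zeta$, let

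$$A_i(\zeta)=\cosh(s)\,(qI+q\zeta Z_i)(I+q^2\zeta Z_i)^{-1}.$$

Substitution gives $A_i(1)=I-H_i$. The map $\omega\mapsto(q+\omega)/(1+q\omega)$ preserves the closed unit disc. By the spectral theorem, $A_i(\zeta)$ is analytic and has norm at most $\cosh s$ on $|\zeta|\le e^s$.

Write $A_{w_t}(\zeta)\cdots A_{w_1}(\zeta)=\sum_kF_k\zeta^k$. The variable $\zeta$ appears only through the products $\zeta Z_i$. Hence $F_k$ is a real homogeneous noncommutative polynomial of degree $k$ in the $Z_i$. Cauchy's estimate gives

$$\|F_k\|\le(\cosh s)^Te^{-sk}\le e^{Ts^2/2-sk}.$$

Set $\zeta=1$ and sum over $k\ge K$. The inequality $(1-e^{-s})^{-1}\le1+1/s$ yields (10). ∎

**Proof of Theorem 6(a).** For the stated $K$, the error in (10) is at most $\varepsilon/(2T^2)$. The words of length less than $K$ in the $R_i$ span at most $2B^{K-1}$ dimensions. Apply Lemma 10. ∎

### A.7 Complete epochs

The $\sqrt{T\Lambda}$ upper bound in (12) follows from Theorem 6(a). We prove the other one.

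**One epoch.** Let $F=\operatorname{diag}(H_1^{1/2},\dots,H_B^{1/2})$ and $N=F(\mathbf 1\otimes I)$. A $B\times B$ matrix acts on $B$-tuples of vectors through its scalar entries. Define

$$\mathcal A(L)=I-N^*(I+FLF)^{-1}N.$$

For a permutation $\pi$, let $(L_\pi)_{ij}$ be $1$ if batch $j$ precedes batch $i$, and $0$ otherwise. Then $\mathcal A(L_\pi)$ is the product of the epoch's factors. To see this, start the sweep at $x$, and let $p_i$ be $H_i^{1/2}$ applied to the state just before batch $i$. Then $(I+FL_\pi F)p=Nx$, and the final state is $x-N^*p$.

Suppose that a complex matrix $L$ satisfies

$$L+L^*\succeq\mathbf 1\mathbf 1^\top-\tfrac32I. \tag{16}$$

Since $F^2\preceq I$, the matrix $X=I+FLF$ satisfies $X+X^*\succeq\frac12I+NN^*$, so it is invertible. For $p=X^{-1}Nx$,

$$\|\mathcal A(L)x\|^2=\|x\|^2-2\operatorname{Re}\langle Xp,p\rangle+\|N^*p\|^2\le\|x\|^2.$$

Thus (16) makes $\mathcal A(L)$ a contraction.

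**Deforming the order.** Because $L_\pi+L_\pi^\top=\mathbf 1\mathbf 1^\top-I$, we can write

$$L_\pi=\tfrac12\mathbf 1\mathbf 1^\top-\tfrac34I+M_\pi,\qquad M_\pi=\tfrac14I+\tfrac12(L_\pi-L_\pi^\top).$$

The matrix $M_\pi$ is normal, with eigenvalues $\frac14+i\beta$ where $|\beta|\le B/2$. Its Cayley transform $Y_\pi=(BI-M_\pi)(BI+M_\pi)^{-1}$ therefore satisfies

$$\|Y_\pi\|^2\le1-\frac{B}{(B+1/4)^2+B^2/4}\le e^{-1/(2B)}.$$

For $|\zeta|<e^{1/(4B)}$, set

$$L_\pi(\zeta)=\tfrac12\mathbf 1\mathbf 1^\top-\tfrac34I+B(I-\zeta Y_\pi)(I+\zeta Y_\pi)^{-1}.$$

The last term has positive semidefinite Hermitian part, since $\|\zeta Y_\pi\|<1$. Hence (16) holds. Moreover $L_\pi(1)=L_\pi$, while $L_*=L_\pi(0)$ does not depend on $\pi$.

Any product of deformed epochs $\mathcal A(L_\pi(\zeta))$ is thus analytic and contractive in this disc. Its $k$th Taylor coefficient has norm at most $e^{-k/(4B)}$. At $\zeta=1$, discarding the coefficients with $k\ge K$ costs at most $(4B+1)e^{-K/(4B)}$. Some $K\le CB\Lambda$ makes this at most $\varepsilon/(2T^2)$.

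**Counting coefficients.** Let $G=F(I+FL_*F)^{-1}F$, with $d\times d$ blocks $G_{ij}$. Put $\Delta(\zeta)=L_\pi(\zeta)-L_*$, which vanishes at zero. Near zero, the Neumann series gives

$$\mathcal A(L_\pi(\zeta))=\mathcal A(L_*)-\sum_{j\ge1}(-1)^j(\mathbf 1^\top\otimes I)\,G\,(\Delta(\zeta)G)^j\,(\mathbf 1\otimes I).$$

For $k\ge1$, its coefficient of $\zeta^k$ is a real combination of products of at most $k+1\le2k$ blocks $G_{ij}$. In a product of epochs, the coefficient of $\zeta^k$ is therefore a combination of words with at most $2k$ blocks and at most $k+1$ powers $\mathcal A(L_*)^e$, where $0\le e\le T$. All coefficients with $k<K$ lie in one space of dimension at most $(B^2+T+1)^{3K}$.

A product of consecutive factors consists of whole epochs and at most $B$ further factors at each end. Each end has at most $2B^B$ possibilities. Lemma 10 now gives

$$r_{\rm ep}\le4B^{2B+1}(B^2+T+1)^{3K}.$$

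Since $B\le T$, we conclude that $\log r_{\rm ep}\le CB\Lambda\log T$. ∎

### A.8 Recording the order

**Loops.** Fix integers $k,m\ge2$ and $n\ge1$. Let $\mathcal K$ have an orthonormal basis $e_\alpha$ indexed by $\alpha\in\mathbb Z_m^n$. For $b\in\mathbb Z_m$, let $O_b$ permute this basis by

$$(\alpha_1,\dots,\alpha_n)\mapsto(\alpha_2,\dots,\alpha_n,\alpha_1+b).$$

Applying $O_{b_1},\dots,O_{b_n}$ in turn sends $e_0$ to $e_{(b_1,\dots,b_n)}$.

Put $\varphi_j=j\pi/(2k)$. *Loop $b$* consists of $2k$ orthogonal projections in $\mathcal K\oplus\mathcal K$. The first $k$ are onto the subspaces $\{(x\cos\varphi_j,\ x\sin\varphi_j):x\in\mathcal K\}$ for $j=1,\dots,k$. The next $k$ are onto $\{(O_bx\sin\varphi_j,\ x\cos\varphi_j):x\in\mathcal K\}$ for $j=1,\dots,k$. Each projection advances the angle and multiplies the length by $\cos(\pi/2k)$. The loop therefore maps

$$(x,0)\mapsto\cos^{2k}(\pi/2k)\,(O_bx,0).$$

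For each projection $E$, take the batch loss $\frac12\|(I-E)x\|^2$, and use the anchor $a=(e_0,0)$. A gradient step applies $E$. In particular, $\|z_t\|\le2$ for every schedule.

**Counting.** After $n$ loops the parameter is $\beta(e_\alpha,0)$, where $\alpha$ lists the loops used. Since $\cos x\ge e^{-x^2}$ on $[0,\pi/4]$, we have $\beta\ge e^{-5n/k}$. Thus

$$n\le k\ell/15\quad\Longrightarrow\quad\beta\ge\varepsilon^{1/3}\ge4\varepsilon. \tag{17}$$

Assume $n\le k\ell/15$. Suppose that schedules in the family reach $N$ of these points, each to within $\varepsilon$, and that $V$ satisfies (4). Then each corresponding unit vector $(e_\alpha,0)$ is within $3\varepsilon/\beta\le3/4$ of $V+\mathbb Ra$. Summing their squared projections onto that space gives

$$\dim V+1\ge7N/16. \tag{18}$$

**Proof of Theorem 6(b).** Take $k=k_0:=\max\{2,\lceil\sqrt{T/\ell}\rceil\}$, so that $\sqrt{T/\ell}\le k_0\le2\sqrt{T/\ell}$. Let $m=\lfloor B/(2k)\rfloor\ge\lfloor B^{1/4}/4\rfloor$ and $n=\lfloor\sqrt{T\ell}/15\rfloor$. Give any unused batches the zero loss. Then $2kn\le T$, (17) applies, and $N=m^n$. Now (18) gives the lower bound. Together with part (a), it gives (11). ∎

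**Lower bound in Theorem 7.** Take $m=2$ and $k=\min\{\lfloor B/4\rfloor,k_0\}$. Let the batches consist of $\lfloor B/(4k)\rfloor$ copies of the pair of loops, padded with zero losses. The epochs contain at least $T/(8k)$ pairs in total. Each pair can be run in either order, and it records $01$ or $10$ accordingly.

Use the first $p=\lfloor\min\{k\ell/30,\ T/(8k)\}\rfloor$ pairs, and set $n=2p$. We have $p\ge c\min\{B\ell,\sqrt{T\ell}\}-1$. If $p=0$, the claim follows from $r_{\rm ep}\ge1$. Otherwise (17) applies with $N=2^p$, and (18) completes the proof. ∎

### A.9 Logarithmically many batches

**Lemma 14.** *Let $E_1,\dots,E_N$ be orthogonal projections on $\mathcal H$. Suppose that $\binom{2b}{b}\ge N$ and $0<\delta<1/2$. On a space containing $\mathcal H$, there are matrices $0\preceq G_1,\dots,G_{2b}\preceq I$ with the following property. For each $j$, some product $W_j$ of at most $(bN/\delta)^C$ factors $I-G_i$ satisfies $\|W_jx-E_jx\|\le\delta\|x\|$ for all $x\in\mathcal H$.*

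*Proof.* Write $F_j=I-E_j$, and assign distinct $b$-element sets $S_j\subset[2b]$. Add variables $u_{j,i}\in\mathcal H$ for $i\in S_j$, restricted to the subspace where $\sum_{i\in S_j}u_{j,i}=0$ for each $j$. With $\chi=\delta/(9b\sqrt N)$, let $Q_i$ be the matrix of the quadratic form

$$(x,u)\mapsto\sum_{j:\,i\in S_j}\|\chi F_jx-u_{j,i}\|^2.$$

Then $0\preceq Q_i\preceq2I$.

Fix $j$ and put $Q=\sum_{i\in S_j}Q_i$. Define $u=Jx$ as follows. Set all $u_{j,i}=0$. For each $j'\ne j$, choose an index in $S_{j'}\setminus S_j$. Set $u_{j',i}=\chi F_{j'}x$ at the other indices, and use the chosen one to make the sum zero. Then $\|J\|\le\chi b\sqrt N=\delta/9$.

At $(x,Jx)$, only the terms of $Q$ with first index $j$ are nonzero. Their residuals are all equal, so their gradient in the zero-sum variables vanishes. Hence

$$Q(x,Jx)=(b\chi^2F_jx,\ 0).$$

Let $x(s)=e^{-sb\chi^2F_j}x$ and $\psi(s)=(x(s),Jx(s))$. Then $\psi'+Q\psi=(0,Jx')$ and $\int_0^\infty\|x'\|\,ds\le\|x\|$. Duhamel's formula gives

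$$\|e^{-tQ}(x,0)-(E_jx,0)\|\le\big(3\|J\|+e^{-tb\chi^2}\big)\|x\|.$$

This is at most $\frac23\delta\|x\|$ for $t=\log(3/\delta)/(b\chi^2)$.

Finally, set $G_i=tQ_i/p$ with $p=\lceil Ct^2b^2/\delta\rceil$. The contractions $\prod_{i\in S_j}(I-G_i)$ and $e^{-tQ/p}$ differ by $O(t^2b^2/p^2)$. Their $p$th powers therefore differ by at most $\delta/3$. ∎

**Proof of Theorem 6(c).** It suffices to treat $\varepsilon=1/8$. Use Appendix A.8 with $m=2$ and $n=\lfloor k/15\rfloor$. Apply Lemma 14 to its $4k$ projections, with $b=\lceil\log_2(4k)\rceil$ and $\delta=\varepsilon/(2kn)$. Take the losses $\frac12\langle x,G_ix\rangle$, padded with zero losses, and keep the same anchor.

All factors are contractions, so $\|z_t\|\le2$ and the simulation errors add. Each of the $2^n$ points is reached to within $\varepsilon$ in at most $k^C$ steps. Choose $k$ to be a sufficiently small fixed power of $T$, and apply (18). ∎

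### A.10 Negative curvature

Apply Theorem 5 to the matrices $(H_i+\nu I)/(1+\nu)$, whose factors are $A_i/(1+\nu)$. Rescaling multiplies the error in (10) by at most $e^{\nu T}$. Lemma 9 acquires another factor $e^{\nu T}$, and the bound in Lemma 10 becomes $\|g_{w_s}\|\le3\rho$. Thus $r_{\rm all}\le2B^K$ for

$$K=\Big\lceil\sqrt{2T\big(\log(6T^3/\varepsilon)+2\nu T\big)}\Big\rceil.$$

For the lower bound, use Appendix A.8 with $m=2$ and $k=\lceil2/\sqrt\nu\rceil$, so that $4k\le B$. Replace each factor $E$ by $\sec(\pi/2k)\,E$. The corresponding Hessians lie between $-\nu I$ and $I$, because $\sec x-1\le x^2$ on $[0,\pi/4]$. Along any sequence of loops the parameter now keeps norm one, so $\beta=1$ and $\|z_t\|\le2$. Hence (18) applies with $N=2^{\lfloor T/(2k)\rfloor}$, which proves Proposition 8. ∎
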